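\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{{\sf L}}
\newcommand{\runin}[1]{\medskip\noindent{\it #1.}\ }

\title{Soft walls at the edge of $\beta$-random matrices:\\
large deviations from one trace inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krajenbrink and Le Doussal derived an explicit rate function $\Sigma_\phi(u)$
for the linear statistics $\LL=t\sum_i\phi(u+t^{-2/3}a_i)$ of the Airy$_\beta$
point process. We give a short proof of their formula
$\lim_{t\to\infty}t^{-2}\log\E[e^{-\LL}]=-\Sigma_\phi(u)$. It holds for every
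$\beta>0$ and every wall $\phi$ that is the half-integral of a continuous,
nonnegative, nondecreasing function decaying fast enough at $-\infty$ for $\LL$
to converge. This covers their whole class of monotonous soft walls, as well as
the exponential wall. Such a wall is a superposition of square roots. For square
roots, a classical inequality of Schmincke bounds $\LL$ from below, path by path,
by a Gaussian variable up to a negligible error. A shift of the noise gives the
matching bound. We also deduce the lower tail of $\LL$, and check that
$\Sigma_\phi(u)$ solves \textit{(i)} the semiclassical variational problem,
\textit{(ii)} the cumulant expansion, read as a Taylor series where the wall is
smooth, \textit{(iii)} the two saddle point equations of the Painlev\'e method
and \textit{(iv)} the Coulomb gas problem.
\end{abstract}

The top eigenvalues of a large random matrix also describe growing interfaces,
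directed polymers and the rim of a trapped Fermi gas. In several of these
problems a rare event is governed by the cost of pushing many eigenvalues away
from the edge at once. The best known example is the lower tail of the
Kardar-Parisi-Zhang (KPZ) equation, which was computed from a non-local
Painlev\'e equation \cite{SMP}, a Coulomb gas \cite{CGKLT}, a cumulant expansion
\cite{KLP} and the stochastic Airy operator (SAO) \cite{Tsai}. Krajenbrink and
Le Doussal \cite{KL} extended these four computations, at a physical level of
rigor, to a large family of potentials and found that they agree. In this Letter
we prove their formula.

Consider the Gaussian $\beta$ ensemble, with eigenvalue density proportional to
$\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\frac{\beta N}{4}\sum_i\lambda_i^2}$.
As $N\to\infty$ the largest of the points $N^{2/3}(\lambda_i-2)$ converge in law
to the Airy$_\beta$ process $a_1>a_2>\cdots$. We study
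\begin{equation}
\LL=t\sum_{i\ge1}\phi(u+t^{-2/3}a_i),\qquad Q_t(u)=\E[e^{-\LL}].
\end{equation}
Let $\Omega$ be the class of walls
\begin{equation}\label{class}
\phi(x)=\frac2\pi\int_{-\infty}^x\frac{f(y)\,\rmd y}{\sqrt{x-y}},
\end{equation}
where $f:\R\to[0,+\infty]$ is continuous and nondecreasing, and
$\int_{-\infty}^a|y|f(y)\,\rmd y<\infty$ for some $a$. The function $f$ is the
one used in Ref.~\cite{KL}. The main class $\Omega_0$ of that work is the case of
a finite $f$ vanishing on $(-\infty,0]$, and contains $x_+^\gamma$ for
$\gamma>1/2$. The class $\Omega$ also contains $e^x$ and the inverse monomial
walls with exponent $\delta>3/2$. The integrability condition only excludes walls
for which $\LL$ is infinite (Section~S1).

Throughout, $c=4/(\beta\pi)$ and $\tau=t^{2/3}$. The map
$h(\zeta)=\zeta+cf(\zeta)$ is an increasing homeomorphism from $\{f<\infty\}$
onto $\R$. Therefore the equation
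\begin{equation}\label{sp}
w(y)=f\big(y-cw(y)\big)
\end{equation}
has a unique finite solution, namely $w=f\circ h^{-1}$. Both $w(y)$ and
$y-cw(y)=h^{-1}(y)$ are continuous and nondecreasing.

\begin{theorem}\label{main}
For all $\beta>0$, $\phi\in\Omega$ and $u\in\R$,
\begin{equation}\label{result}
-\lim_{t\to\infty}\frac{\log Q_t(u)}{t^2}
=\Sigma_\phi(u):=\frac1\pi\int_{-\infty}^u(u-y)\,w(y)\,\rmd y .
\end{equation}
\end{theorem}

The closest rigorous result is due to Tsai \cite{Tsai}, who treated the (smoothed)
linear wall for every $\beta>0$. He uses the Riccati transform to localize the SAO
on mesoscopic intervals and compares the pieces with Hill operators. He then
shows that a constant drift is optimal in each piece, by a variational principle
for sums of eigenvalues that is tailored to the linear wall. Zhong \cite{Zhong}
proved a full large deviation principle for the empirical measure when $\beta$ is
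an integer, through long estimates on the Riccati diffusion and a comparison with
finite matrices. Quastel and Rodriguez \cite{QR} build on it to treat the Airy
line ensemble. For $\beta=2$, Riemann-Hilbert methods give asymptotics finer than
\eqref{result} for the KPZ weight and related ones \cite{CC,CCR}.

The difficult half of Theorem~\ref{main} is the upper bound on $Q_t$, since one has
to exclude that a rapidly oscillating noise pushes the eigenvalues at a lower cost
than a smooth one. Our observation is that \eqref{class} expresses $\LL$ as a
positive combination of Riesz means of order $1/2$. These obey a lower bound, due
to Schmincke \cite{Schmincke} and to Glaser, Grosse and Martin \cite{GGM}, which
is \emph{linear} in the potential and has the semiclassical constant. The upper
bound on $Q_t$ thus becomes a Gaussian integral. It needs no mesoscopic scale, no
analysis of the Riccati diffusion and no return to finite $N$. We have not found
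this use of the inequality in the literature, and we include its short proof. The
other ingredients are borrowed. The shift of the noise in the lower bound is
Tsai's strategy, and the optimal shift was found in Ref.~\cite{KL}.
Lemma~\ref{noise} is a variant of the form bound of Ram\'irez, Rider and Vir\'ag
\cite{RRV}, who also used a linear functional of the noise to bound the left tail
of $a_1$.

The only input from random matrix theory is the following result of
Ref.~\cite{RRV}. Let $W$ be a Brownian motion with $\E[W(y)^2]=4y/\beta$. The
points $\varepsilon_i=-a_i$ are distributed as the eigenvalues of
$-\partial_y^2+y+W'(y)$ on $y>0$ with a Dirichlet condition. These are the min-max
values of the form
\begin{equation}\label{form}
\int_0^\infty(\psi'^2+y\psi^2)\,\rmd y+\int_0^\infty\psi^2\,\rmd W
\end{equation}
over compactly supported $\psi\in H^1$ with $\psi(0)=0$. Integrals against
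$\rmd W$ are defined by integration by parts. The proof of Theorem~\ref{main} takes
the next four paragraphs and does not rely on the Supplementary material.

\runin{Square root decomposition}
For $s>0$ let $z(s)=\sup\{y:f(y)\le s\}\in(-\infty,+\infty]$, so that $z(s)<y$ if
and only if $s<f(y)$. Writing $f(y)=\int_0^\infty\mathbf 1_{z(s)<y}\,\rmd s$ in
\eqref{class} gives
\begin{equation}\label{layer}
\phi(x)=\frac4\pi\int_0^\infty(x-z(s))_+^{1/2}\,\rmd s,\qquad
F(x):=\int_0^\infty\phi(x-p^2)\,\rmd p=\int_0^\infty(x-z(s))_+\,\rmd s .
\end{equation}
Our integrability condition says that $z$ is square integrable near $s=0$. Hence
$\phi$ and $F$ are bounded, continuous and integrable on $(-\infty,a]$ whenever
$f(a)<\infty$.

Fix $u$, write $\Sigma=\Sigma_\phi(u)$ and $w_0=w(u)$, and set
\[
v(x)=c\,w(u-x),\qquad U(x)=x+v(x),\qquad \xi(s)=(u-z(s)-cs)_+ .
\]
The function $U$ is increasing. All the constants we need are integrals over the
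region $D=\{x>0,\ s>0:\ x+cs+z(s)<u\}$, which has three descriptions:
\begin{equation}\label{three}
x<\xi(s)\iff cs<v(x)\iff z(s)<u-U(x).
\end{equation}
Indeed, the first condition reads $s<f(u-x-cs)$, which by \eqref{sp} and
monotonicity means $s<w(u-x)$. Since $w(u-x)=f(u-U(x))$, this is also the third
condition. In the same way $\xi(s)>0$ exactly when $s<w_0$. Integrating over $D$
in either order,
\begin{equation}\label{SigmaJ}
\Sigma=\frac1\pi\iint_Dx=\frac1{2\pi}\int_0^\infty\xi(s)^2\,\rmd s,\qquad
J:=\frac\beta8\int_0^\infty v^2\,\rmd x=\frac1\pi\iint_Dcs=\frac1{2\pi}\iint_Dv(x),
\end{equation}
and both numbers are finite. On $D$ we have $u-z(s)-x=(\xi(s)-x)+cs$. Together
with \eqref{layer} and the third description of $D$, this gives
\begin{equation}\label{two}
\frac1\pi\iint_D(u-z(s)-x)=\Sigma+J,\qquad
\frac1\pi\int_0^\infty F(u-U(x))\,\rmd x=\Sigma-J .
\end{equation}

\runin{Trace inequality}
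We measure the size of the noise by a single random variable. Let $\omega_k$ be the
oscillation of $W$ on $[k,k+1]$, and let
$M=1+\sup_{k\ge0}(\omega_k-k^{1/4})\ge1$. The $\omega_k$ have the same law, with
Gaussian tails. So for $\theta\ge1$,
\begin{equation}\label{M}
\E[e^{\theta M}]\le e^\theta\,\E[e^{\theta\omega_0}]\sum_{k\ge0}e^{-k^{1/4}}
\le e^{C\theta^2}.
\end{equation}

\begin{lemma}\label{noise}
For $0<\epsilon\le1$, an integer $k\ge0$, $b\in[k,k+1]$ and $\psi\in H^1(k,k+1)$,
\[
\Big|\int_k^b\psi^2\,\rmd W\Big|\le
\int_k^{k+1}\Big[\epsilon\psi'^2+\big(\epsilon k+36M^2\epsilon^{-3}\big)\psi^2\Big]\rmd y .
\]
\end{lemma}
\begin{proof}
Integrate by parts against $W-W(k)$ and use
$\psi(b)^2\le\int_k^{k+1}(\psi^2+2|\psi\psi'|)$. The left side is at most
\[
\omega_k\int_k^{k+1}(\psi^2+4|\psi\psi'|)\le
\int_k^{k+1}\big[\epsilon\psi'^2+(\omega_k+4\omega_k^2/\epsilon)\psi^2\big].
\]
Since $\omega_k\le M+k^{1/4}$, we have
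$\omega_k+4\omega_k^2/\epsilon\le10(M^2+\sqrt k)/\epsilon\le\epsilon k+36M^2\epsilon^{-3}$.
\end{proof}

The next lemma is the classical inequality. It also follows from the first trace
formula of Zakharov and Faddeev \cite{ZF}. We recall the proof by commutation
\cite{Schmincke}; see also Ref.~\cite{BL}.

\begin{lemma}[Schmincke]\label{schmincke}
Let $V$ be real, of any sign, with $|V(y)|\le Ce^{-a|y|}$ for some $a>0$. Let
$-\kappa_1^2<\dots<-\kappa_n^2$, with $\kappa_j>0$, be the (finitely many) negative
eigenvalues of $-\partial^2+V$ on $\R$. Then $\sum_j\kappa_j\ge-\frac14\int V$.
\end{lemma}
\begin{proof}
We use induction on $n$. If $n=0$, testing the form on $e^{-\eta|y|}$ and letting
$\eta\to0$ gives $\int V\ge0$. If $n\ge1$, let $\psi>0$ be the ground state and
$r=\psi'/\psi$, so that $r'+r^2=V+\kappa_1^2$. At each end $\psi$ is a multiple of
the decaying Jost solution, hence $r=\mp\kappa_1+O(e^{-a|y|})$ as $y\to\pm\infty$.
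Thus $V_1=V-2r'$ satisfies the hypothesis of the lemma, and
$\int V_1=\int V+4\kappa_1$. With $\mathcal A=\partial-r$ we have
\[
\mathcal A^*\mathcal A=-\partial^2+V+\kappa_1^2,\qquad
\mathcal A\mathcal A^*=-\partial^2+V_1+\kappa_1^2 .
\]
These operators have the same nonzero spectrum, and $\mathcal A^*$ has no kernel
because $1/\psi\notin L^2$. So the negative eigenvalues of $-\partial^2+V_1$ are
$-\kappa_2^2,\dots,-\kappa_n^2$, and the induction hypothesis gives
$\sum_{j\ge2}\kappa_j\ge-\frac14\int V-\kappa_1$.
\end{proof}

\begin{lemma}\label{key}
Almost surely, for all $0<X\le E$,
\begin{equation}\label{keyineq}
R(E):=\sum_i(E-\varepsilon_i)_+^{1/2}\ \ge\
\frac14\Big(\int_0^X(E-y)\,\rmd y-W(X)\Big)-3\sqrt E-12M .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_j\ge\varepsilon_j$ be the min-max values of \eqref{form} on $H^1_0(0,X)$.
It suffices to prove \eqref{keyineq} with $\mu_j$ in place of $\varepsilon_j$.

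We may assume that $W$ is piecewise linear. Indeed, interpolating $W$ on the grid
$m^{-1}\mathbb Z$ does not increase $M$, and it changes the form on $H_0^1(0,X)$ by
at most $\sup_{[0,X]}|W-W_m|\int(\psi^2+\psi'^2)$. So each $\mu_j$ converges as
$m\to\infty$, and so does the sum, whose number of nonzero terms stays bounded.

Apply Lemma~\ref{schmincke} to $V=(y-E+W')\mathbf 1_{[0,X]}$. Lemma~\ref{noise}
with $\epsilon=1$ shows that $\kappa_1^2\le E+X+36M^2$, hence
$2\kappa_1\le3\sqrt E+12M$. The span of the first $j+2$ bound states contains a
$j$-dimensional space of functions vanishing at $0$ and at $X$. Restriction to
$[0,X]$ increases neither their form, which is negative, nor their norm. Therefore
$\mu_j-E\le-\kappa_{j+2}^2$, and
\[
\sum_j(E-\mu_j)_+^{1/2}\ge\sum_j\kappa_j-2\kappa_1\ge-\frac14\int V-2\kappa_1 .
\]
(If there is no bound state, read $\kappa_1=0$.)
\end{proof}

\runin{Upper bound}
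By \eqref{layer}, $\LL=\frac{4\tau}\pi\int_0^\infty R\big(\tau(u-z(s))\big)\rmd s$.
Keep only $s<w_0$, and apply Lemma~\ref{key} with $E=\tau(u-z(s))$ and
$X=\tau\xi(s)$. Since $\tau^3=t^2$, the first identity in \eqref{two} gives
\begin{equation}\label{pathwise}
\LL\ \ge\ t^2(\Sigma+J)-Y-C(t+\tau M),
\end{equation}
where $C$ does not depend on $t$, and where, by \eqref{three},
\[
Y=\frac\tau\pi\int_0^{w_0}W(\tau\xi(s))\,\rmd s
=\frac{\beta\tau}4\int_0^\infty v(y/\tau)\,\rmd W(y).
\]
The variable $Y$ is a centered Gaussian of variance $2t^2J$. For any $p>1$,
H\"older's inequality and \eqref{M} yield
\[
\log Q_t(u)\le-t^2(\Sigma+J)+p\,t^2J+O(t^{4/3}).
\]
Letting $t\to\infty$ and then $p\to1$, we get
$\limsup t^{-2}\log Q_t(u)\le-\Sigma$.

\runin{Lower bound}
Let $\LL^v$ be the statistic obtained by adding $\tau v(y/\tau)$ to $W'(y)$, which
turns the potential $y$ into $\tau U(y/\tau)$. The Cameron-Martin formula reads
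\[
Q_t(u)=e^{-t^2J}\,\E\big[e^{-Y-\LL^v}\big].
\]
Choose $M_0$ with $\PP(M>M_0)\le1/4$. The event $\{Y\le0,\ M\le M_0\}$ has
probability at least $1/4$ for every $t$, and we bound $\LL^v$ on this event.

Fix a small $\epsilon>0$ and put $U_\epsilon=(1-\epsilon)U-\epsilon$. Recall that
$U$ is increasing and $U(x)\ge x$. By Lemma~\ref{noise}, as soon as
$\epsilon\tau\ge36M_0^2\epsilon^{-3}$, the contribution of $[k,k+1]$ to the shifted
form is at least
\[
\int_k^{k+1}\big[(1-\epsilon)\psi'^2+\tau U_\epsilon(k/\tau)\psi^2\big]\rmd y .
\]
By Neumann bracketing, the shifted eigenvalues dominate the ordered list of the
numbers $\tau U_\epsilon(k/\tau)+(1-\epsilon)\pi^2j^2$, with $j,k\ge0$. As $\phi$ is
nondecreasing, the sum over $j\ge1$ is bounded by an integral, and
\[
\LL^v\le t\sum_{k\ge0}\Big(\phi+\frac{\sqrt\tau}{\pi\sqrt{1-\epsilon}}\,F\Big)
\big(u-U_\epsilon(k/\tau)\big).
\]
Since $f(u-U(0))=w_0<\infty$, we have $f(u-U_\epsilon(0))<\infty$ for small
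$\epsilon$. So these are Riemann sums, of mesh $1/\tau$, of bounded monotone
integrable functions. The term with $\phi$ is $O(t\tau)=o(t^2)$, and we obtain
\[
\liminf_{t\to\infty}\frac{\log Q_t(u)}{t^2}\ge
-J-\frac1{\pi\sqrt{1-\epsilon}}\int_0^\infty F(u-U_\epsilon(x))\,\rmd x .
\]
As $\epsilon\to0$, dominated convergence and the second identity in \eqref{two}
show that the right side tends to $-J-(\Sigma-J)=-\Sigma$. This proves
Theorem~\ref{main}.\qed

\runin{The four paths}
None of the four methods of Ref.~\cite{KL} was needed above. Each of them ends with
a deterministic characterization of the rate function, and these can now be read
off from the region $D$. For $\tilde v\in L^2(0,\infty)$ define the semiclassical
density
\[
\rho_{\tilde v}(b)=\frac1{2\pi}\int_0^\infty(b-x-\tilde v(x))_+^{-1/2}\,\rmd x,
\]
where $b_+^{-1/2}$ is taken to vanish for $b\le0$. For $\tilde v=0$ it equals
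$\rho_{\rm Ai}(b)=\sqrt{b_+}/\pi$. Call a measure $\rho\ge0$ \emph{admissible} if
$\nu=\rho-\rho_{\rm Ai}$ satisfies $\int\log(2+|b|)\,\rmd|\nu|<\infty$, has total
mass zero, and has an absolutely convergent energy
$\mathcal J(\nu)=-\frac\beta2\iint\log|b-b'|\,\rmd\nu(b)\,\rmd\nu(b')$.

\begin{theorem}\label{four}
Let $\beta>0$, $\phi\in\Omega$ and $u\in\R$.

\textit{(i) SAO/WKB.} The minimum over $\tilde v\in L^2(0,\infty)$ of
$\int\phi(u-b)\rho_{\tilde v}(b)\,\rmd b+\frac\beta8\int\tilde v^2$ is
$\Sigma_\phi(u)$, and it is attained only at $\tilde v=v$.

\textit{(ii) Cumulants.} If $f$ is finite and $C^\infty$ near $u$, the Taylor series
of $B\mapsto\Sigma_{B\phi}(u)$ at $B=0^+$ is
$-\frac\beta4\sum_{n\ge1}\frac{(-cB)^n}{n!}\,\partial_u^{n-3}f(u)^n$. Negative
powers of $\partial_u$ denote integration from $-\infty$.

\textit{(iii) Painlev\'e/WKB.} For continuous $g:\R\to[0,\infty)$ with $X+2g(X)$
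strictly increasing, the two equations
\begin{align}
\frac\beta2\,g(X)&=\frac1\pi f\big(-X-2g(X)\big)&&\text{for all }X,\tag{\sf SP1}\\
\phi(V)&=\beta\int_\R\Big[\sqrt{(V+X+2g(X))_+}-\sqrt{(V+X)_+}\Big]\rmd X
&&\text{for all }V,\tag{\sf SP2}
\end{align}
are equivalent. Their only solution is $g(X)=\frac c2w(-X)$, and
$\Sigma_\phi(u)=\frac\beta2\int_{-u}^\infty(X+u)g(X)\,\rmd X$.

\textit{(iv) Coulomb gas.} The minimum over admissible $\rho$ of
$\mathcal E(\rho)=\int\phi(u-b)\,\rmd\rho(b)+\mathcal J(\rho-\rho_{\rm Ai})$ is
$\Sigma_\phi(u)$. With $u_0=cw_0$, it is attained only at
\begin{equation}\label{density}
\rho_v(b)=\frac{\sqrt{(b-u_0)_+}}\pi
+\frac c{2\pi}\int_0^{w_0}(b-u+z(s))_+^{-1/2}\,\rmd s .
\end{equation}
\end{theorem}

Part \textit{(i)} is the deterministic version of \eqref{pathwise}. By \eqref{layer}
and \eqref{two},
\[
\int\phi(u-b)\rho_{\tilde v}(b)\,\rmd b
=\frac1\pi\int_0^\infty F(u-x-\tilde v)\,\rmd x
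\ge\frac1\pi\iint_D(u-z-x-\tilde v)=\Sigma+J-\frac\beta4\int v\tilde v ,
\]
with equality for $\tilde v=v$. So the functional is at least
$\Sigma+\frac\beta8\int(\tilde v-v)^2$, and equals $\Sigma$ at $v$. The other parts
are proved in Sections~S2--S4. The Coulomb functional of Ref.~\cite{KL} contains one
more term, a nonnegative confining potential on $b<0$. It does not affect
\textit{(iv)}, because $\rho_v$ vanishes there.

\runin{Lower tail of $\LL$}
Theorem~\ref{main} applies to $B\phi$ for every $B>0$. A standard tilting argument
(Section~S5) then gives the distribution of $\LL$ on the pushed side.

\begin{corollary}
Let $\phi\in\Omega$ and suppose that $A=\int\phi(u-b)\rho_{\rm Ai}(b)\,\rmd b$ is
finite and positive. For $0<\ell\le1$,
\[
-\lim_{t\to\infty}t^{-2}\log\PP(\LL\le\ell At^2)
=G(\ell):=\sup_{B>0}\big[\Sigma_{B\phi}(u)-AB\ell\big].
\]
\end{corollary}

We now recover the main examples of Ref.~\cite{KL} from the formula
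$\Sigma=\frac1{2\pi}\int\xi^2$.

\runin{Monomial soft walls}
For $\phi(x)=x_+^\gamma$ with $\gamma>1/2$ we have $f(y)=C_\gamma y_+^{\gamma-1/2}$,
where $C_\gamma=\frac{\sqrt\pi\,\Gamma(\gamma+1)}{2\Gamma(\gamma+1/2)}$. Hence
\[
\Sigma_\phi(u)=\frac1{2\pi}\int_0^\infty
\Big(u-cs-(s/C_\gamma)^{\frac2{2\gamma-1}}\Big)_+^2\rmd s .
\]
The change of regime at $\gamma=3/2$ comes from the competition between the two
powers of $s$. As $u\to0^+$, the linear one wins for $\gamma<3/2$, and
$\Sigma_\phi(u)\sim\beta u^3/24$. For $\gamma>3/2$ the other one wins, and
$\Sigma_\phi(u)\sim A$, a multiple of $u^{\gamma+3/2}$. For $\gamma=3/2$ both are
linear and $\Sigma_\phi(u)=\beta u^3/(24+16\beta)$ for all $u\ge0$. For $\gamma=1$,
$\beta=2$ and $u\ge0$ one finds the KPZ rate function
\[
\Sigma_\phi(u)=\frac4{15\pi^6}\big[(1+\pi^2u)^{5/2}-1\big]
-\frac{2u}{3\pi^4}-\frac{u^2}{2\pi^2}.
\]

\runin{Exponential wall}
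For $\phi(x)=e^x$ we have $f(y)=\frac{\sqrt\pi}2e^y$, and \eqref{sp} becomes
$u_0e^{u_0}=2e^u/(\beta\sqrt\pi)$. Setting $s=w_0r$ gives $\xi=u_0(1-r)-\log r$, so
\[
\Sigma_\phi(u)=\frac{\beta u_0}8\int_0^1\big(u_0(1-r)-\log r\big)^2\rmd r
=\frac\beta{48}\big(2u_0^3+9u_0^2+12u_0\big).
\]

In conclusion, the monotonicity of $f$, which makes the saddle point unique in
Ref.~\cite{KL}, is also the condition under which Schmincke's inequality can be
summed with positive weights. This is why the proof is short, and also why it does
not reach pulled gases or non-monotone $f$. Parts \textit{(ii)} and \textit{(iii)}
of Theorem~\ref{four} concern the limiting rate function. We make no claim about
individual cumulants at finite $t$, about pointwise asymptotics of the Painlev\'e
transcendent, or about the density of $\LL$.

\begin{thebibliography}{99}\small
\bibitem{SMP} P. Sasorov, B. Meerson and S. Prolhac, \emph{Large deviations of
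surface height in the 1+1-dimensional Kardar-Parisi-Zhang equation: exact long-time
results for $\lambda H<0$}, J. Stat. Mech. (2017) 063203.
\bibitem{CGKLT} I. Corwin, P. Ghosal, A. Krajenbrink, P. Le Doussal and L.-C. Tsai,
\emph{Coulomb-gas electrostatics controls large fluctuations of the
Kardar-Parisi-Zhang equation}, Phys. Rev. Lett. {\bf 121} (2018) 060201.
\bibitem{KLP} A. Krajenbrink, P. Le Doussal and S. Prolhac, \emph{Systematic time
expansion for the Kardar-Parisi-Zhang equation, linear statistics of the GUE at the
edge and trapped fermions}, Nucl. Phys. B {\bf 936} (2018) 239.
\bibitem{Tsai} L.-C. Tsai, \emph{Exact lower tail large deviations of the KPZ
equation}, arXiv:1809.03410. See also his survey arXiv:2206.05549.
\bibitem{KL} A. Krajenbrink and P. Le Doussal, \emph{Linear statistics and pushed
Coulomb gas at the edge of $\beta$-random matrices: four paths to large deviations},
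arXiv:1811.00509.
\bibitem{Zhong} C. Zhong, \emph{Large deviation principle for the Airy point
process}, arXiv:2404.06006. See also arXiv:1910.00797.
\bibitem{QR} J. Quastel and C. A. Rodriguez, \emph{Hydrodynamic large deviations for
the Airy lines and the zero dispersion limit of the Kadomtsev-Petviashvili equation},
arXiv:2612.23660.
\bibitem{CC} M. Cafasso and T. Claeys, \emph{A Riemann-Hilbert approach to the lower
tail of the KPZ equation}, arXiv:1910.02493.
\bibitem{CCR} C. Charlier, T. Claeys and G. Ruzza, \emph{Uniform tail asymptotics for
Airy kernel determinant solutions to KdV and for the narrow wedge solution to KPZ},
arXiv:2111.14569.
\bibitem{Schmincke} U.-W. Schmincke, \emph{On Schr\"odinger's factorization method
for Sturm-Liouville operators}, Proc. Roy. Soc. Edinburgh A {\bf 80} (1978) 67.
\bibitem{GGM} V. Glaser, H. Grosse and A. Martin, \emph{Bounds on the number of
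eigenvalues of the Schr\"odinger operator}, Commun. Math. Phys. {\bf 59} (1978) 197.
\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, \emph{Beta ensembles, stochastic
Airy spectrum, and a diffusion}, J. Amer. Math. Soc. {\bf 24} (2011) 919.
\bibitem{ZF} V. E. Zakharov and L. D. Faddeev, \emph{Korteweg-de Vries equation: a
completely integrable Hamiltonian system}, Funct. Anal. Appl. {\bf 5} (1971) 280.
\bibitem{BL} R. Benguria and M. Loss, \emph{A simple proof of a theorem of Laptev and
Weidl}, Math. Res. Lett. {\bf 7} (2000) 195.
\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}{\Large Supplementary material}\end{center}

\noindent We prove parts \textit{(ii)}--\textit{(iv)} of Theorem~\ref{four} and the
Corollary. The identities in Theorem~\ref{four} were found in Ref.~\cite{KL}, where
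Abel's identity plays the same role as here.

\section{Mathematical preliminaries}

\subsection{Two integrals}
We use the elementary formulas
\begin{equation}\label{abel}
\int_\R(q-b)_+^{-1/2}(b-p)_+^{-1/2}\,\rmd b=\pi\,\mathbf 1_{p<q},\qquad
\frac1\pi\int_0^\infty\log\Big|1+\frac a{k^2}\Big|\,\rmd k=\sqrt{a_+}.
\end{equation}
The first is Abel's identity. It shows that \eqref{class} is the inverse of the
relation $f=\frac12\,b_+^{-1/2}*\phi'$ by which $f$ is defined in Ref.~\cite{KL}.

\subsection{The integrability condition}
Suppose that $f$ is continuous and nondecreasing with $f(-\infty)=0$, but that
$\int_{-\infty}^a|y|f(y)\,\rmd y=\infty$ for all $a$. Then $z$ is not square
integrable near $0$, so $\Sigma=\infty$. By \eqref{layer} we also have
$\int_0^\infty\sqrt b\,\phi(u-b)\,\rmd b=\infty$. Lemma~\ref{noise} with
$\epsilon=1$ bounds $\varepsilon_i$ by $36M^2$ plus twice the $i$-th eigenvalue of
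$-\partial^2+y$, so $\varepsilon_i=O(i^{2/3})$ almost surely. Thus $\LL=\infty$, and
\eqref{result} remains true with both sides infinite.

\section{Details for the cumulant expansion}
Replacing $\phi$ by $B\phi$ replaces $z(s)$ by $z(s/B)$. So \eqref{SigmaJ} becomes
\begin{equation}\label{SigmaB}
\Sigma_{B\phi}(u)=\frac B{2\pi}\int_0^\infty\xi_B(s)^2\,\rmd s,\qquad
\xi_B(s)=(u-z(s)-cBs)_+ .
\end{equation}
Substituting $s=f(y)$, this equals
$\frac B{2\pi}\int_{-\infty}^\zeta(u-y-cBf(y))^2\,\rmd f(y)$, where
$\zeta+cBf(\zeta)=u$. By the implicit function theorem it is jointly smooth in
$(B,u)$, for small $B\ge0$ and for $u$ near a point where $f$ is finite and smooth.
We may therefore compute its Taylor coefficients against a test function $\chi$
supported near that point. We have
\[
\int\chi(u)\Sigma_{B\phi}(u)\,\rmd u
=\frac B{2\pi}\iint\chi(y+cBs)\,(y-z(s))_+^2\,\rmd s\,\rmd y ,
\]
and $y$ and $s$ are bounded on the support of the integrand. Moreover
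$\frac n2\int_0^\infty s^{n-1}(y-z(s))_+^2\,\rmd s=\partial_y^{-2}f(y)^n$. Hence the
$n$-th derivative at $B=0$ is
$\frac{c^{n-1}}\pi\int\chi^{(n-1)}\,\partial^{-2}f^n$. Integrating by parts,
\[
\partial_B^n\Sigma_{B\phi}(u)\big|_{B=0}=\frac{(-c)^{n-1}}\pi\,\partial_u^{n-3}f(u)^n
=-\frac\beta4(-c)^n\,\partial_u^{n-3}f(u)^n ,
\]
which is part \textit{(ii)}.

\section{Details for the Painlev\'e equations}
Put $T(X)=X+2g(X)$, and let $m(y)$ be the length of the set $\{X:X<y<T(X)\}$. Then
$m(T(X))=2g(X)$, and $m=\infty$ to the left of the range of $T$. In particular $m$ is
continuous with values in $[0,\infty]$, and {\sf SP1} says exactly that
$m(y)=cf(-y)$ for all $y$. By Fubini's theorem and \eqref{class}, {\sf SP2} reads
\[
\frac\beta2\int c\,f(-y)\,(V+y)_+^{-1/2}\,\rmd y
=\frac\beta2\int m(y)\,(V+y)_+^{-1/2}\,\rmd y .
\]
So {\sf SP1} implies {\sf SP2}. Conversely, convolving this equality with
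$b_+^{-1/2}$ and using \eqref{abel} shows that $m(y)$ and $cf(-y)$ have the same
integral over every half-line $(a,\infty)$. These integrals are finite for large
$a$, so the two continuous functions coincide. Finally {\sf SP1} is Eq.~\eqref{sp}
for $w(-X)=2g(X)/c$, and the formula for $\Sigma_\phi(u)$ is \eqref{result}. This
proves part \textit{(iii)}.

\section{Details for the Coulomb gas}

\subsection{Optimal density}
By \eqref{sp}, $U(x)=a$ means $x=a-cf(u-a)$. Comparing distribution functions, the
image under $U$ of Lebesgue measure on $(0,\infty)$ is
$\mathbf 1_{a>u_0}\,\rmd a+c\int_0^{w_0}\delta_{u-z(s)}\,\rmd s$. This gives
\eqref{density}, and shows that $\rho_v$ is carried by $[u_0,\infty)$. For an
interval $I=(p,q)$ let
\[
\nu_I(b)=\frac1{2\pi}\big[(b-q)_+^{-1/2}-(b-p)_+^{-1/2}\big].
\]
Then \eqref{density} can be written as
\[
\nu_*:=\rho_v-\rho_{\rm Ai}=c\int_0^{w_0}\nu_{I(s)}\,\rmd s,\qquad
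I(s)=\big(cs,\ u-z(s)\big).
\]
The intervals $I(s)$ are nested and have length $\xi(s)$. Each $\nu_I$ has mass
zero. By scaling, for $0\le p<q$, both $\|\nu_I\|_{L^{3/2}}$ and
$\int(1+|b|)^{1/4}|\nu_I|$ are at most $C(1+q)$, which is integrable over $s<w_0$.
Hence $\rho_v$ is admissible and
$\int\big|\log|b-b'|\big|\,|\nu_*(b')|\,\rmd b'\le C\log(2+|b|)$. These bounds
justify the exchanges of integrals below.

\subsection{Electrostatic energy}
The substitutions $b'=q+k^2$ and $b'=p+k^2$, with the second formula in
\eqref{abel}, give the potential of $\nu_I$:
\[
P_I(b):=\int\log|b-b'|\,\nu_I(b')\,\rmd b'=\sqrt{(q-b)_+}-\sqrt{(p-b)_+}
=\frac12\int_I(y-b)_+^{-1/2}\,\rmd y .
\]
Abel's identity then gives $\int P_I\,\nu_{I'}=-\frac14|I\cap I'|$. Since $\xi$ is
nonincreasing,
\[
\mathcal J(\nu_*)=\frac{\beta c^2}8\iint\min\{\xi(s),\xi(s')\}\,\rmd s\,\rmd s'
=\frac{\beta c^2}4\int s\,\xi(s)\,\rmd s=J .
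\]
By \eqref{two}, $\int\phi(u-b)\rho_v(b)\,\rmd b=\Sigma-J$. Hence
$\mathcal E(\rho_v)=\Sigma$.

\subsection{Minimality}
The potential of $\nu_*$ is the bounded function
$P=c\int_0^{w_0}P_{I(s)}\,\rmd s$. Subtracting $\beta P$ from \eqref{layer}, and using
$\beta c=4/\pi$,
\[
\phi(u-b)-\beta P(b)=\frac4\pi\int_0^\infty
\big(\min\{cs,\,u-z(s)\}-b\big)_+^{1/2}\,\rmd s\ \ge0 .
\]
This vanishes for $b\ge u_0$, because $cs<u_0$ for $s<w_0$ and $u-z(s)\le u_0$ for
$s\ge w_0$. Expanding the quadratic form, we get for every admissible $\rho$
\[
\mathcal E(\rho)-\mathcal E(\rho_v)
=\int\big[\phi(u-b)-\beta P(b)\big]\rmd\rho(b)+\mathcal J(\rho-\rho_v).
\]
The first term is nonnegative. The second is positive unless $\rho=\rho_v$, by the
classical positivity of the logarithmic energy of a signed measure of mass zero.
This proves part \textit{(iv)}.

\section{Lower tail of $\LL$}
Write $\Lambda(B)=\Sigma_{B\phi}(u)$. By Theorem~\ref{main} it is a limit of concave
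functions, hence concave. By \eqref{layer},
$A=\frac1{2\pi}\int(u-z(s))_+^2\,\rmd s$, and by \eqref{SigmaB},
\[
\Lambda'(B)=\frac1{2\pi}\int_0^\infty\big(\xi_B^2-2cBs\,\xi_B\big)\,\rmd s .
\]
The integrand is bounded in absolute value by $3(u-z(s))_+^2$. So $\Lambda'$ is
continuous, and tends to $A$ as $B\to0$ and to $0$ as $B\to\infty$.

For $0<\ell<1$ choose $B$ with $\Lambda'(B)=A\ell$, so that
$G(\ell)=\Lambda(B)-AB\ell$. Under the probability measure proportional to
$e^{-B\LL}\,\rmd\PP$, Chernoff's bound and Theorem~\ref{main} at the amplitudes
$B\pm\eta$, with $\eta$ small, show that $\LL/t^2\to A\ell$ in probability. Undoing
the tilt, for every $\delta>0$,
\[
\liminf_{t\to\infty}t^{-2}\log\PP\big(|\LL/t^2-A\ell|<\delta\big)\ge-G(\ell)-B\delta .
\]
The function $G$ is finite and convex on $(0,\infty)$, hence continuous. Given
$0<\ell\le1$, apply the last bound at $\ell'<\ell$, then let $\delta\to0$ and
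$\ell'\to\ell$. This gives
$\liminf t^{-2}\log\PP(\LL\le\ell At^2)\ge-G(\ell)$. The opposite inequality is
Chernoff's bound $\PP(\LL\le\ell At^2)\le e^{AB\ell t^2}\,\E[e^{-B\LL}]$, optimized
over $B>0$. This proves the Corollary.

\end{document}
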